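\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Copositive Reformulation of\\ Robust Quadratic Programs with Mixed-Integer Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mittal, Gokalp and Hanasusanto proved that a robust convex quadratic program over a bounded mixed-integer uncertainty set is equivalent to a copositive program of polynomial size. Their proof combines Burer's completely positive reformulation, a Slater point, and conic duality. We prove the same theorem, for the same copositive program, without any of these. We penalize first the binary constraints and then the linear constraints, and each step needs only the fact that a continuous function on a compact set is bounded. After a change to one line, the argument also covers two-stage problems with complete recourse.
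\end{abstract}

\section{Introduction}

A decision maker who faces a quadratic cost, and who knows only that its parameters $\bm\xi$ lie in a set $\Xi$, is led to the \emph{robust quadratic program} (RQP)
\begin{equation}\label{eq:RQP}
\begin{array}{cl}
\text{minimize}&\displaystyle Z(\bm x):=\sup_{\bm\xi\in\Xi}\ \|\bm A(\bm x)\bm\xi\|^2+\bm b(\bm x)^\top\bm\xi+c(\bm x)\\
\text{subject to}&\bm x\in\mathcal X .
\end{array}
\end{equation}
Here $\mathcal X$ is a polytope, $\bm A$ and $\bm b$ are affine, and $c$ is convex quadratic. Robust least squares and robust project crashing are of this form. When $\Xi$ is a bounded mixed-integer polyhedral set, even evaluating $Z(\bm x)$ is NP-hard. The main theorem of Mittal, Gokalp and Hanasusanto \cite[Theorems 2 and 3]{MGH} states that \eqref{eq:RQP} is nevertheless equivalent to an explicit copositive program of polynomial size.

The usual proof passes through completely positive matrices. Burer's theorem \cite{Burer}, which is proved by analyzing the rank-one decompositions of such matrices, expresses $Z(\bm x)$ as the value of a completely positive program. One then dualizes and rules out a duality gap. In \cite{MGH}, this is done by constructing a Slater point with a copositive Schur complement lemma and invoking the conic duality theorem. Slater points are also obtained in \cite{BCDL} and, very briefly, in \cite[Theorem 3(a)]{CDX}, while \cite{BBVP} closes the gap through a homogenized primal-dual pair. All of these arguments need both Burer's theorem and a strong duality theorem. In \cite[Theorems 2.1 and 3.1]{CJL}, the two are replaced by a decomposition argument of Burer's type, a closedness argument, and a separating hyperplane.

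Closest to our work is the direct proof of Cifuentes, Dey and Xu \cite[Theorem 3(b)]{CDX}. They build nearly optimal copositive certificates from the homogenized binary constraints and the squared linear constraints, as we do. They verify copositivity by a long quantitative analysis, which rests on a stability theorem for perturbed mixed-binary quadratic programs. In return, they obtain closed-form multipliers, which our proof does not provide.

Our other ingredients also have a history. Lemma~\ref{lem:penalty} below is the classical compactness argument behind the lemma of Finsler \cite{Finsler} and Debreu \cite{Debreu}. Arima, Kim and Kojima \cite{AKK} merge all constraints into one quadratic equation and penalize it, which leads to a different copositive program. Related certificates, for equality constraints whose defining polynomials are non-negative on the whole orthant, appear in \cite{KVZ}. The observation that the binary constraints acquire a sign once the linear constraints hold is Burer's. On the completely positive side it has been developed into a \emph{hierarchy of copositivity}; see \cite{KKT} and the references there. What we add is to apply the Finsler--Debreu argument once at each level of this hierarchy, starting from the innermost. Our contributions are the following.
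\begin{enumerate}
\item We prove the main theorem of \cite{MGH} from one algebraic identity and two applications of a three-line lemma. The proof uses no completely positive matrices, no separation or duality theorem, and no perturbation estimates.
\item We show that the same proof gives the two-stage reformulation of \cite{MGH}, although the inner maximization then runs over an unbounded set.
\end{enumerate}

Section~\ref{sec:formulation} sets up the problem, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:extensions} treats the extensions, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation:} We write $[I]=\{1,\dots,I\}$, $\mathbf e$ for the all-ones vector, $\mathbb I$ for the identity matrix, and $\circ$ for the entrywise product. The symmetric and the positive semidefinite matrices of order $K$ form the sets $\mathbb S^K$ and $\mathbb S^K_+$. A symmetric matrix $\bm M$ is \emph{copositive}, written $\bm M\succeq_{\mathcal C}\bm 0$, if $\bm z^\top\bm M\bm z\geq0$ for all $\bm z\geq\bm 0$. Positive semidefiniteness is written $\bm M\succeq\bm 0$.

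\section{Problem Formulation}\label{sec:formulation}

As in \cite{MGH}, the uncertainty set
\[
\Xi=\left\{\bm\xi\in\RR^K_+:\ \bm S\bm\xi=\bm t,\ \ \xi_\ell\in\ZZ\ \ \forall\ell\in[L]\right\},\qquad \bm S\in\RR^{J\times K},\ \bm t\in\RR^J,
\]
is non-empty and bounded.\footnote{Non-emptiness is tacit in \cite{MGH}. We use it only to derive \eqref{eq:recession}. If $\Xi$ is empty but \eqref{eq:recession} holds, all proofs in Section~\ref{sec:main} remain valid with $Z(\bm x)=-\infty$.} We fix $Q\in\ZZ_+$ such that $\xi_\ell\leq 2^Q-1$ for all $\bm\xi\in\Xi$ and $\ell\in[L]$. For rational data, $Q$ can be taken polynomial in the input length, by the standard bound on the vertices of a polytope.

We use the lifting of \cite{MGH}. Let $\bm\chi\in\RR^{LQ}$ hold the binary digits of the integer parameters, let $\bm\eta\in\RR^{LQ}$ be slack variables, and put $\bm\xi'=(\bm\chi,\bm\eta,\bm\xi)\in\RR^{K'}$ with $K'=2LQ+K$. We abbreviate by $\bm S'\bm\xi'=\bm t'$ the $J'=J+L+LQ$ equations
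\begin{equation}\label{eq:lifted}
\bm S\bm\xi=\bm t,\qquad \xi_\ell-\sum_{k\in[Q]}2^{k-1}\chi_{(\ell-1)Q+k}=0\quad\forall\ell\in[L],\qquad \bm\chi+\bm\eta=\mathbf e .
\end{equation}
We pad $\bm A(\bm x)$ and $\bm b(\bm x)$ with zeros to obtain $\bm A'$ and $\bm b'$ with $\bm A'\bm\xi'=\bm A(\bm x)\bm\xi$ and $\bm b'^\top\bm\xi'=\bm b(\bm x)^\top\bm\xi$, and we suppress the dependence of $\bm A'$, $\bm b'$ and $c$ on $\bm x$. For $\bm z=(\bm\xi',s)\in\RR^{K'+1}$, define the quadratic form
\[
f(\bm z)=\|\bm A'\bm\xi'\|^2+s\,\bm b'^\top\bm\xi'+c\,s^2 .
\]
Every integer between $0$ and $2^Q-1$ has a $Q$-digit binary expansion, so
\begin{equation}\label{eq:Z}
Z(\bm x)=\sup_{\bm\xi'\in\mathcal F}f(\bm\xi',1),\qquad\text{where}\quad
\mathcal F=\left\{\bm\xi'\geq\bm 0:\ \bm S'\bm\xi'=\bm t',\ \bm\chi\in\{0,1\}^{LQ}\right\}.
\end{equation}
Moreover, the boundedness of $\Xi$ gives
\begin{equation}\label{eq:recession}
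\bm\xi'\geq\bm 0,\quad\bm S'\bm\xi'=\bm 0\qquad\Longrightarrow\qquad\bm\xi'=\bm 0 .
\end{equation}
Indeed, for such a vector, $\bm\chi+\bm\eta=\bm 0$ forces $\bm\chi=\bm\eta=\bm 0$, and then $\xi_\ell=0$ for $\ell\in[L]$. As $\bm S\bm\xi=\bm 0$, adding any positive multiple of $\bm\xi$ to a point of $\Xi$ gives a point of $\Xi$. Hence $\bm\xi=\bm 0$.

\section{Copositive Programming Reformulation}\label{sec:main}

We first write down the copositive program of \cite{MGH} and check that it bounds $Z(\bm x)$ from above. We then prove that the bound is exact.

\subsection{A Copositive Upper Bound on \texorpdfstring{$Z(\bm x)$}{Z(x)}}

Given multipliers $\tau\in\RR$, $\bm\psi,\bm\phi\in\RR^{J'}$, $\bm\gamma\in\RR^{LQ}$ and a matrix $\bm H\in\mathbb S^{K'}$, put $\bm\gamma'=(\bm\gamma,\bm 0)\in\RR^{K'}$ and
\begin{align*}
V&=c+\bm t'^\top\bm\psi+(\bm t'\circ\bm t')^\top\bm\phi+\tau,\\
\bm M(\bm H)&=\begin{bmatrix}
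\bm S'^\top\diag(\bm\phi)\bm S'-\bm H-\diag(\bm\gamma')&\frac12(\bm S'^\top\bm\psi-\bm b'+\bm\gamma')\\[1mm]
\frac12(\bm S'^\top\bm\psi-\bm b'+\bm\gamma')^\top&\tau
\end{bmatrix}.
\end{align*}
For fixed $\bm x$, the program in question is
\begin{equation}\label{eq:COP}
\overline Z(\bm x)=\inf_{\tau,\bm\psi,\bm\phi,\bm\gamma}\left\{V:\ \bm M(\bm A'^\top\bm A')\succeq_{\mathcal C}\bm 0\right\}.
\end{equation}
Multiplying out and expressing $\tau$ through $V$, we obtain for every $\bm z=(\bm\xi',s)$ the identity
\begin{equation}\label{eq:identity}
\begin{aligned}
\bm z^\top\bm M(\bm A'^\top\bm A')\bm z={}&Vs^2-f(\bm z)+\sum_{i\in[LQ]}\gamma_i\,\chi_i(s-\chi_i)\\
&+s\,\bm\psi^\top(\bm S'\bm\xi'-s\bm t')+\sum_{j\in[J']}\phi_j\left((\bm S'\bm\xi')_j^2-(s\,t'_j)^2\right).
\end{aligned}
\end{equation}

\begin{prop}\label{prop:upper}
Every $\bm x\in\mathcal X$ satisfies $\overline Z(\bm x)\geq Z(\bm x)$.
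\end{prop}
\begin{proof}
At $\bm z=(\bm\xi',1)$ with $\bm\xi'\in\mathcal F$, the last three terms of \eqref{eq:identity} vanish. Copositivity therefore gives $V\geq f(\bm\xi',1)$, and \eqref{eq:Z} yields $V\geq Z(\bm x)$.
\end{proof}

\subsection{A Copositive Reformulation of the RQP}

\begin{thm}[Exactness; {\cite[Theorem 2]{MGH}}]\label{thm:exact}
Every $\bm x\in\mathcal X$ satisfies $\overline Z(\bm x)=Z(\bm x)$.
\end{thm}

The proof uses the following classical fact twice.

\begin{lem}[Finsler--Debreu]\label{lem:penalty}
Let $p$ and $q$ be continuous functions on a compact set. Suppose that $q\geq0$ everywhere and that $p>0$ wherever $q=0$. Then $p+\rho q>0$ everywhere for some $\rho>0$.
\end{lem}
\begin{proof}
On the compact set $\{p\leq0\}$ we have $q>0$, so $-p/q$ is continuous and bounded there. Any $\rho>0$ that exceeds all its values gives $p+\rho q>0$ on this set. Elsewhere, $p>0$ and $q\geq0$.
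\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix a real number $v>Z(\bm x)$. By Proposition~\ref{prop:upper}, it suffices to find a feasible solution of \eqref{eq:COP} with $V=v$. For scalars $\alpha$ and $\beta$ to be chosen, set
\[
\bm\gamma=\alpha\mathbf e,\qquad\bm\phi=\beta\mathbf e,\qquad\bm\psi=-2\beta\bm t',\qquad\tau=v-c+\beta\|\bm t'\|^2 .
\]
Then $V=v$, and \eqref{eq:identity} becomes
\[
\bm z^\top\bm M(\bm A'^\top\bm A')\bm z
=\underbrace{vs^2-f(\bm z)}_{p(\bm z)}
+\alpha\underbrace{\textstyle\sum_{i}\chi_i(s-\chi_i)}_{q_1(\bm z)}
+\beta\underbrace{\|\bm S'\bm\xi'-s\bm t'\|^2}_{q_2(\bm z)} .
\]
By homogeneity, it is enough to make this form positive on the simplex $\Delta=\{\bm z\geq\bm 0:\mathbf e^\top\bm z=1\}$.

Consider first the compact set $\Delta_0=\{\bm z\in\Delta:\bm S'\bm\xi'=s\bm t'\}$. There $\bm\chi+\bm\eta=s\mathbf e$, so every term of $q_1$ is non-negative. Let $\bm z\in\Delta_0$ satisfy $q_1(\bm z)=0$, so that each $\chi_i$ is $0$ or $s$. The case $s=0$ is excluded by \eqref{eq:recession}. For $s>0$ we have $\bm\xi'/s\in\mathcal F$, and hence
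\[
p(\bm z)=s^2\left(v-f(\bm\xi'/s,1)\right)>0 .
\]
Lemma~\ref{lem:penalty}, applied to $p$ and $q_1$ on $\Delta_0$, gives $\alpha$ such that $p+\alpha q_1>0$ on $\Delta_0$.

Now $q_2\geq0$, and the zero set of $q_2$ in $\Delta$ is exactly $\Delta_0$. Lemma~\ref{lem:penalty}, applied to $p+\alpha q_1$ and $q_2$ on $\Delta$, gives $\beta$ such that $p+\alpha q_1+\beta q_2>0$ on $\Delta$.
\end{proof}

It remains to remove the product $\bm A'^\top\bm A'$, which is not affine in $\bm x$. This step is routine and is the same as in \cite{MGH}.

\begin{thm}[{\cite[Theorem 3]{MGH}}]\label{thm:main}
Problem \eqref{eq:RQP} is equivalent to the copositive program
\begin{equation}\label{eq:RQP_COP}
\begin{array}{cl}
\textnormal{minimize}&c(\bm x)+\bm t'^\top\bm\psi+(\bm t'\circ\bm t')^\top\bm\phi+\tau\\[1mm]
\textnormal{subject to}&\bm x\in\mathcal X,\ \ \tau\in\RR,\ \ \bm\psi,\bm\phi\in\RR^{J'},\ \ \bm\gamma\in\RR^{LQ},\ \ \bm H\in\mathbb S^{K'}_+\\[1mm]
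&\begin{bmatrix}\mathbb I&\bm A'\\ \bm A'^\top&\bm H\end{bmatrix}\succeq\bm 0,\qquad\bm M(\bm H)\succeq_{\mathcal C}\bm 0 .
\end{array}
\end{equation}
That is, for each $\bm x\in\mathcal X$, the infimum of \eqref{eq:RQP_COP} over the remaining variables equals $Z(\bm x)$.
\end{thm}
\begin{proof}
The choice $\bm H=\bm A'^\top\bm A'$ turns the first block matrix into $[\mathbb I\ \ \bm A']^\top[\mathbb I\ \ \bm A']\succeq\bm 0$. Thus every feasible solution of \eqref{eq:COP} extends to one of \eqref{eq:RQP_COP}. Conversely, take a feasible solution of \eqref{eq:RQP_COP}. Testing the semidefinite constraint on the vector $(-\bm A'\bm\xi',\bm\xi')$ gives $\bm\xi'^\top\bm H\bm\xi'\geq\|\bm A'\bm\xi'\|^2$. Hence
$\bm z^\top\bm M(\bm A'^\top\bm A')\bm z\geq\bm z^\top\bm M(\bm H)\bm z\geq0$ for all $\bm z\geq\bm 0$.
For fixed $\bm x$, the two programs therefore admit the same multipliers and have the same objective, and Theorem~\ref{thm:exact} applies.
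\end{proof}

The main theorem is now proved. The next two remarks relate the argument to earlier ones.

\begin{rem}
The two penalties cannot in general be merged into one non-negative penalty. Already for the single equation $\chi+\eta=1$, the form $\alpha q_1+\beta q_2$ takes the value $-\alpha\delta(1+\delta)+\beta\delta^2$ at $(\chi,\eta,s)=(1+\delta,0,1)$. For any $\alpha>0$ and any $\beta$, this is negative when $\delta>0$ is small. Fixing $\alpha$ on $\Delta_0$ before choosing $\beta$ spares us from estimating these negative values.
\end{rem}

\begin{rem}
In \cite{MGH}, Theorem~\ref{thm:exact} is also read as strong duality between \eqref{eq:COP} and a completely positive program. This follows as well, by the sandwich argument of \cite[Remark 1]{CDX}. That program maximizes $U=\tr(\bm A'\bm\Omega\bm A'^\top)+\bm b'^\top\bm\xi'+c$ subject to
\[
\bm S'\bm\xi'=\bm t',\qquad\diag(\bm S'\bm\Omega\bm S'^\top)=\bm t'\circ\bm t',\qquad\Omega_{ii}=\xi'_i\quad\forall i\in[LQ],
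\]
where $\bm Y=\left[\begin{smallmatrix}\bm\Omega&\bm\xi'\\ \bm\xi'^\top&1\end{smallmatrix}\right]$ must be a sum of matrices $\bm z\bm z^\top$ with $\bm z\geq\bm 0$. Taking $\bm\xi'\in\mathcal F$ and $\bm\Omega=\bm\xi'\bm\xi'^\top$ shows that its value is at least $Z(\bm x)$. Its value is at most $\overline Z(\bm x)$, because feasible solutions of the two programs satisfy $V-U=\tr(\bm M(\bm A'^\top\bm A')\bm Y)\geq0$. So all three values agree, and the consequence of Burer's theorem from which \cite{MGH} starts is a corollary of Theorem~\ref{thm:exact}.
\end{rem}

\section{Extensions}\label{sec:extensions}

We now revisit the three extensions considered in \cite[Section 5]{MGH}.

\subsection{Non-Convex Terms in the Objective Function}

Section~\ref{sec:main} never used convexity, and it used \eqref{eq:recession} only to dispose of the case $s=0$. We may therefore allow any quadratic objective, and weaken \eqref{eq:recession} to the recession condition of \cite[Theorem 3.1]{CJL}.

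\begin{prop}\label{prop:general}
Let $\bm S'\bm\xi'=\bm t'$ be any linear system in the variables $\bm\xi'=(\bm\chi,\bm\eta,\dots)$ that contains the equations $\bm\chi+\bm\eta=\mathbf e$, and define $\mathcal F$ as in \eqref{eq:Z}. Fix $\bm x$, and let
\[
f(\bm\xi',s)=\|\bm A'\bm\xi'\|^2+\bm\xi'^\top\bm D\bm\xi'+s\,\bm b'^\top\bm\xi'+c\,s^2
\]
with arbitrary $\bm A'$, $\bm b'$, $c$ and symmetric $\bm D$. Assume that
\begin{equation}\label{eq:negative}
\bm\xi'\geq\bm 0,\quad\bm S'\bm\xi'=\bm 0,\quad\bm\xi'\neq\bm 0\qquad\Longrightarrow\qquad f(\bm\xi',0)<0 .
\end{equation}
Then $\sup_{\bm\xi'\in\mathcal F}f(\bm\xi',1)$ equals the infimum of \eqref{eq:RQP_COP} for this $\bm x$, with $\bm M(\bm H)$ replaced by $\bm M(\bm H+\bm D)$.
\end{prop}
\begin{proof}
Identity \eqref{eq:identity} holds for the new $f$ with $\bm M(\bm A'^\top\bm A'+\bm D)$ on the left. In the proof of Theorem~\ref{thm:exact}, a point $\bm z\in\Delta_0$ may now have $s=0$, but then $p(\bm z)=-f(\bm\xi',0)>0$ by \eqref{eq:negative}. The proofs of Proposition~\ref{prop:upper} and Theorems~\ref{thm:exact} and~\ref{thm:main} are otherwise unchanged.
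\end{proof}

For the system \eqref{eq:lifted}, condition \eqref{eq:negative} is vacuous by \eqref{eq:recession}. This gives the result of \cite[Section 5.3]{MGH}.

\subsection{Two-Stage Robust Quadratic Optimization}

In the two-stage problem, the function under the supremum in \eqref{eq:RQP} is increased by the recourse cost
\[
\mathcal R(\bm x,\bm\xi)=\inf_{\bm y}\left\{\|\bm P\bm y\|^2+(\bm R\bm\xi+\bm r)^\top\bm y:\ \bm T(\bm x)\bm\xi+\bm h(\bm x)\leq\bm W\bm y\right\},
\]
where $\bm T$ and $\bm h$ are affine. \emph{Complete recourse} means that $\bm W\bm y^+>\bm 0$ for some $\bm y^+$. We append to $\bm\xi'$ a block $\bm\theta$ with one entry for each row of $\bm W$, and we append matching zero columns to $\bm S'$ and $\bm A'$.

\begin{thm}[{\cite[Theorem 4]{MGH}}]\label{thm:two_stage}
Assume complete recourse, let $\bm P$ have full column rank, and put $\bm G=(\bm P^\top\bm P)^{-1}$. Then the two-stage problem is equivalent to \eqref{eq:RQP_COP} with $c(\bm x)$ replaced by $c(\bm x)-\frac14\bm r^\top\bm G\bm r$, with
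\[
\bm b'=\left(\bm 0,\ \bm 0,\ \bm b(\bm x)-\tfrac12\bm R^\top\bm G\bm r,\ \bm h(\bm x)+\tfrac12\bm W\bm G\bm r\right),
\]
and with $\bm M(\bm H)$ replaced by $\bm M(\bm H+\bm D)$. Here $\bm D$ vanishes outside its $(\bm\xi,\bm\theta)$ block, which equals
\[
\begin{bmatrix}
-\frac14\bm R^\top\bm G\bm R&\frac12\left(\bm T(\bm x)+\frac12\bm W\bm G\bm R\right)^\top\\[1mm]
\frac12\left(\bm T(\bm x)+\frac12\bm W\bm G\bm R\right)&-\frac14\bm W\bm G\bm W^\top
\end{bmatrix}.
\]
\end{thm}

The statement in \cite{MGH} has $-\frac12\bm W\bm G\bm r$ in the last block of $\bm b'$. This is a misprint: expanding \eqref{eq:recourse_dual}, which also appears there, gives the plus sign.

\begin{proof}
A large multiple of $\bm y^+$ is strictly feasible in the recourse problem. A strictly feasible convex program has the same value as its Lagrangian dual \cite[Section 5.2.3]{BV}. Minimizing the Lagrangian over $\bm y$ thus gives, as in \cite{MGH},
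\begin{equation}\label{eq:recourse_dual}
\mathcal R(\bm x,\bm\xi)=\sup_{\bm\theta\geq\bm 0}\ \bm\theta^\top\left(\bm T(\bm x)\bm\xi+\bm h(\bm x)\right)-\tfrac14(\bm W^\top\bm\theta-\bm R\bm\xi-\bm r)^\top\bm G(\bm W^\top\bm\theta-\bm R\bm\xi-\bm r).
\end{equation}
Expanding the last term shows that the worst-case cost of $\bm x$ is $\sup_{\bm\xi'\in\mathcal F}f(\bm\xi',1)$, where $f$ is the form of Proposition~\ref{prop:general} with the stated data. It remains to check \eqref{eq:negative}. Let $\bm\xi'\geq\bm 0$ be non-zero with $\bm S'\bm\xi'=\bm 0$. By \eqref{eq:recession}, only its block $\bm\theta$ is non-zero. Then $\bm\theta^\top\bm W\bm y^+>0$, so $\bm W^\top\bm\theta\neq\bm 0$. Since $\bm G$ is positive definite, $f(\bm\xi',0)=-\frac14\bm\theta^\top\bm W\bm G\bm W^\top\bm\theta<0$.
\end{proof}

\subsection{Robust Quadratic Constraints}

By Theorem~\ref{thm:exact}, a robust constraint $Z(\bm x)\leq0$ holds if and only if, for every $\varepsilon>0$, problem \eqref{eq:COP} has a feasible solution with $V\leq\varepsilon$. The discussion in \cite[Section 5.2]{MGH} takes $\varepsilon=0$. That condition is sufficient but not necessary, because copositive duals need not attain their optimal values \cite[Theorem 3(d)]{CDX}. Here is a small instance within the present setting. It also shows that the restriction $v>Z(\bm x)$ in our proof cannot be removed.

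\begin{ex}
Let $L=0$ and $\Xi=\{\bm\xi\in\RR^3_+:\xi_2=1,\ \xi_1+\xi_3=1\}$, and let the cost be $(\xi_1+\xi_2)^2-3\xi_1-1$. On $\Xi$ the cost equals $\xi_1^2-\xi_1$, so $Z(\bm x)=0$. Suppose that \eqref{eq:COP} had a feasible solution with $V=0$. For $a\in\{0,1\}$ and $w\geq0$, identity \eqref{eq:identity} at $\bm z=(a,w,1-a,1)$ would give
\[
-(a+w)^2+3a+1+\psi_1(w-1)+\phi_1(w^2-1)\geq0 .
\]
The left-hand side vanishes at $w=1$, so its derivative in $w$ vanishes there too. Hence $\psi_1+2\phi_1=2(a+1)$ for both $a=0$ and $a=1$, which is impossible.
\end{ex}

\section{Conclusion}\label{sec:conclusion}

The copositive reformulation of \cite{MGH} is exact because its multipliers can express two penalties: one for the binary constraints, which is non-negative once the linear constraints hold, and one for the linear constraints, which is non-negative everywhere. Choosing their weights in this order reduces the proof to compactness. The argument shows that two scalar weights suffice to approach the optimal value, but it does not bound them. For explicit weights, one should turn to the analysis of \cite{CDX}.

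\end{document}
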